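# Lower Bounds for the Version Space Approach to Learning Context-free Grammars

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grammatical inference, version space, context-free grammars, boundary sets, computability.

**Abstract.** VanLehn and Ball showed that only finitely many reduced simple context-free grammars fit a finite set of positive and negative strings. They approximated the general boundary of this version space by using a decidable substitute for generality. This paper shows that some approximation is unavoidable, and determines its worst-case cost to first order in the exponent. First, no algorithm finds even one most general member of the space, already over two terminals. Second, let $T$ be the total length of the positive strings, and let the alphabet grow with $T$. The whole space has at most $T^{(2+o(1))T}$ members. Any algorithm that always outputs a list containing a most general member must list $T^{(2-o(1))T}$ grammars on infinitely many inputs. These inputs have total length at most $T^{2+o(1)}$, and on each of them the true boundary consists of a single language.

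## 1. Introduction

The problem studied here comes from a compromise made by VanLehn and Ball (1987). They wished to apply Mitchell's (1982) version space strategy to context-free grammars, and they made the space finite by admitting only *reduced* grammars, in which every rule is needed for some positive string. They could not compute the set G of its most general members. They therefore enlarged the space to the *derivational* version space and replaced generality by a decidable relation, FastCovers. The resulting boundary grows quickly. In one of their experiments, seven examples produce 2580 grammars.

Their section 4.1 leaves open two ways of doing better. Generality might be decidable between reduced grammars for the same examples. Failing that, the boundary might be maintained by an Update algorithm that never tests generality. A third possibility is that a better substitute than FastCovers would keep the boundary small. The first two would solve the following problem, and the third would narrow it to a few candidates.

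- Given:
  - a finite set of positive strings, and
  - a finite set of negative strings,
- Find:
  - one member of the version space such that no other member generates a strictly larger language.

The undecidability of inclusion between context-free languages does not settle this problem. The learner receives strings, not grammars, and it may return whichever answer is easiest to find. For instance, suppose that there are no negative strings and that the positive strings over $\{a,b\}$ include $ab$. Then $S\to SS\mid a\mid b$ is reduced and most general, however hard it is to compare the other candidates. A lower bound must control *every* grammar in the space.

We prove two such bounds. The first says that the problem is unsolvable over two terminals, which closes both of the routes left open by VanLehn and Ball. It also identifies the oracles that make the problem solvable.

The second concerns lists of candidates, and it uses an alphabet that grows with the total length $T$ of the positive strings. Listing the entire space takes at most $T^{(2+o(1))T}$ grammars. In the worst case, every computable list that is sure to contain an answer needs $T^{(2-o(1))T}$. This happens even on inputs where one grammar generalizes all the others. Thus no decidable relation that implies generality can improve the leading term of the exponent.

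Section 2 fixes terminology. Section 3 proves the first bound and section 4 the second, with its longer verifications in the appendices. The last section compares the results with earlier work.

## 2. Terminology

### 2.1 Grammars and version spaces

A *presentation* is a pair of disjoint finite sets of nonempty strings, called positive and negative. We assume that there is a positive string, and write $T$ for the total length of the positive strings.

All grammars are context-free, have start symbol $S$, and are taken up to renaming of nonterminals. They are also *simple*: no right side is empty or a single nonterminal, and no nonterminal is useless. We write $L(H)$ and $L(A)$ for the languages of a grammar $H$ and a nonterminal $A$. A grammar is *consistent* if it generates every positive string and no negative one. A *forest* is a choice of one derivation tree for each positive string.

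**Definition 1** A consistent grammar is *reduced* if no proper subset of its rules is consistent. It is *derivational* if it has a forest that uses all its rules. These grammars form the reduced and the derivational version space.

Every forest of a reduced grammar uses all its rules, so reduced grammars are derivational. Both spaces can be computed from the presentation by enumerating forests. For each derivational grammar we fix the first forest that uses all its rules. A *root rule* is a rule used at a root of this forest.

**Definition 2** A grammar is *most general* if it belongs to one of the two spaces and no member of that space generates a strictly larger language.

Our lower bounds allow an answer from either space. Our upper bounds give an answer from the reduced space, that is, a member of VanLehn and Ball's reduced G.

Call a language $K$ a *ceiling* for a presentation if every derivational grammar generates a subset of $K$. If some reduced grammar generates a ceiling $K$, then the most general grammars are exactly the derivational grammars that generate $K$. Both constructions use this observation.

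### 2.2 Two elementary facts

**Lemma 1** There are at most $3^{5T}(2T)^{2T}=T^{(2+o(1))T}$ derivational grammars.

*Proof:* A forest has $T$ leaves, fewer than $T$ nodes with several children, and at most $T$ nodes with one child. Its unlabelled form is described by fewer than $5T$ leaf marks and parentheses. Up to renaming, it has at most $(2T)^{2T}$ labellings. ∎

**Lemma 2** Every nonempty context-free language without the empty string has a grammar that is reduced for some finite set of its strings, called *witnesses*. For a language given by a finite automaton, the grammar and witnesses can be computed.

*Proof:* Take a simple grammar and delete rules for as long as the language stays the same. For each remaining rule, choose a string that cannot be derived without it. In the regular case, use the right-linear grammar of a deterministic automaton, with useless nonterminals removed. It is unambiguous, so any string whose derivation uses a rule is a witness for that rule. ∎

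We apply the noneffective part of Lemma 2 only to fixed languages.

## 3. No member of the general boundary can be computed

### 3.1 A presentation that forces one choice

Let $\varphi_e$ be the partial function computed by program $e$. We use the arithmetic coding of register machines (Minsky, 1967; Conway, 1972). It supplies a function $g$ on the positive integers, distinct fixed points $h_0,h_1$ of $g$, and a computable sequence $c_e$, with two properties:

- The ratio $g(n)/n$ depends only on the residue of $n$ modulo a fixed number.
- For $i\in\{0,1\}$, the orbit of $c_e$ contains $h_i$ exactly when $\varphi_e(e)=i$.

Here a configuration is coded as a prime for the state times prime powers for the registers. The machine empties its registers before stopping in one of two states.

Write $\langle n_0,\dots,n_k\rangle$ for the string $ba^{n_0}\cdots ba^{n_k}$, and let $R=(ba^+)^+$ be the set of all such strings. Let *Bad* consist of those with $k\ge1$ and $n_1\ne g(n_0)$. This is a fixed context-free language, since on each residue class its condition compares two fixed multiples of $n_0$ and $n_1$.

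Fix $e$. For $i\in\{0,1\}$, obtain the regular language $R_i$ by removing from $R$ the strings with both $n_0=c_e$ and $n_k=h_{1-i}$. Note that $R_0\cup R_1=R$.

*Table 1.* Twelve languages over $\{a,b\}$.

| $j$ | $A_j$ | $B_j$ |
|---|---|---|
| 0 | $\{b^2,a\}$ | $\{b^4\}\cup R_0$ |
| 1 | $\{b^4,a\}$ | $\{b^2\}\cup R_1$ |
| 2 | $\{b^8,a\}\cup aR$ | $\{b^8\}\cup \mathit{Bad}$ |
| 3 | $\{b^{16},b^2\}$ | $\{b^{16}\}\cup R_0$ |
| 4 | $\{b^{32},b^4\}$ | $\{b^{32}\}\cup R_1$ |
| 5 | $\{b^{64},a\}$ | $\{b^{64},b^2,b^4\}$ |

The products $A_0B_0$ and $A_1B_1$ will compete to explain one positive string, $b^6$. The other four products hide every difference between them except a halting computation.

Number the languages of Table 1 as $C_1,\dots,C_{12}$. To *frame* a string $w\in C_k$ is to form $b^{200+k}a\,w\,ab^{200+k}$. Let $K$ consist of all framed strings and the six products $A_jB_j$.

By Lemma 2, take grammars for the $C_k$ with disjoint nonterminals and start symbols $N_k$. This is effective in $e$, because only the regular $C_k$ depend on $e$. For $i\in\{0,1\}$, let $H_i$ consist of:

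- these twelve grammars;
- the rules $S\to b^{200+k}aN_kab^{200+k}$;
- for each $j\ne1-i$, the rule $S\to NN'$, where $N$ and $N'$ are the start symbols for $A_j$ and $B_j$.

The positive strings are the framed witnesses together with $b^6,b^{16},b^{32},b^{64},b^{128}$.

**Lemma 3** From $e$ one can compute negative strings for which $K$ is a ceiling and both $H_0$ and $H_1$ are reduced. If $\varphi_e(e)=i$, then $L(H_i)=K$.

*Proof:* We first show that $L(H)\subseteq K$ is decidable. We have $(\{a\}\cup aR)\mathit{Bad}\subseteq aR=aR_0\cup aR_1$. So $K$ is the union of a computable regular language $K'$, the language $b^8\mathit{Bad}$, and a framed copy of *Bad*.

Check that every string of the context-free language $L(H)\setminus K'$ has one of the last two forms, apart from the condition $n_1\ne g(n_0)$. This is a test of inclusion in a regular set. A finite-state transduction then extracts the pairs $(n_0,n_1)$. The letter counts of a context-free language form an effectively semilinear set (Parikh, 1966), so these pairs do too. The graph of $g$ is also semilinear, and we can decide whether the two sets meet.

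Now enumerate all grammars read off forests for the positive strings. For each one whose language is not contained in $K$, find an offending string and make it negative. Then $K$ is a ceiling, and no negative string lies in $K$. Hence each $H_i$ is consistent.

In $H_i$, a framed witness can be derived only through its own frame. This makes the frame rules and the rules of the twelve grammars indispensable. The string $b^6$ lies only in products 0 and 1. The strings $b^{16},b^{32},b^{64},b^{128}$ lie only in products 2, 3, 4, 5, respectively. So $H_i$ is reduced.

Finally, consider the omitted product $A_{1-i}B_{1-i}$. Its strings outside $aR$ lie in products $i$, 3, 4 and 5. A string $a\langle n_0,\dots,n_k\rangle$ lies in product 2 unless each number is the image of the preceding one under $g$. It lies in product $i$ unless $n_0=c_e$ and $n_k=h_{1-i}$. If $\varphi_e(e)=i$, both exceptions cannot hold at once. ∎

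### 3.2 Every grammar must make the choice

For a derivational grammar $H$, look at the first child of the root in its tree for $b^6$. Put $\mathrm{bit}(H)=0$ if this child covers at most three letters, and $\mathrm{bit}(H)=1$ otherwise.

**Lemma 4** If $\varphi_e(e)=i\in\{0,1\}$ and $H$ is most general, then $\mathrm{bit}(H)=i$.

*Proof:* By Lemma 3, $L(H)=K$. Hence $H$ generates
$$\rho=a\langle c_e,g(c_e),\dots,h_i\rangle .$$

The symbol $S$ labels only roots of the forest. Otherwise $S$ would derive some $uSv$ with $uv$ nonempty, and $u^twv^t$ would lie in $K$ for every $t$ and every framed $w$. But in a string of $K$, runs of more than 200 $b$'s occur only at the two ends, and they have length at most 212.

The derivation of $\rho$ therefore begins with the root rule of some positive string $w$. Cut both strings after the part covered by the first symbol of this rule, obtaining $w=w_1w_2$ and $\rho=f_1f_2$. All four parts are nonempty, and $f_1w_2$ and $w_1f_2$ lie in $L(H)=K$.

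The string $f_1w_2$ begins with $a$ and ends with $b$, while $w_1f_2$ begins with $b$ and ends with $a$. By Table 1,
$$f_1w_2\in\{ab^2,ab^4,ab^{64}\}\cup(\{a\}\cup aR)b^8,$$
$$w_1f_2\in b^2R_0\cup b^4R_1\cup b^8\mathit{Bad}\cup b^{16}R_0\cup b^{32}R_1 .$$
Neither contains a run of 200 $b$'s, so $w$ is not framed. Thus $w=b^r$ with $r\in\{6,16,32,64,128\}$.

Let $\beta$ be the length of the final run of $b$'s in $f_1w_2$, and let $\alpha+1$ be the length of the initial run in $w_1f_2$. Then $\beta\in\{2,4,8,64\}$ and $\alpha\in\{2,4,8,16,32\}$. The quantity $\alpha+1+\beta-r$ counts the $b$'s of $\rho$ adjacent to the cut. It is odd, and it is at most one because $\rho$ does not contain $bb$. So there is exactly one such $b$, and $\alpha+\beta=r$. This leaves $(\alpha,\beta)=(2,4)$, $(4,2)$ or $(8,8)$.

Write $\rho=\rho_1\rho_2$, where $\rho_2$ begins at that $b$. Then
$$f_1w_2=\rho_1b^\beta,\qquad w_1f_2=b^\alpha\rho_2,\qquad |w_1|\in\{\alpha,\alpha+1\}.$$
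The case $(8,8)$ would put $\rho_2$ in *Bad*, although $\rho$ follows $g$. In the other two cases $\rho_1=a$, so $\rho_2$ is the whole orbit. It lies in $R_0$ if $\alpha=2$ and in $R_1$ if $\alpha=4$. Since it does not lie in $R_{1-i}$, we have $\alpha=2+2i$. Hence $\mathrm{bit}(H)=i$. ∎

### 3.3 There is no Update algorithm

An oracle has *PA degree* if it computes a total $\{0,1\}$-valued function that agrees with $\varphi_e(e)$ whenever the latter is 0 or 1. By diagonalization, no computable oracle has PA degree. Some oracles of PA degree do not compute the halting problem (Jockusch & Soare, 1972).

**Theorem 1** No algorithm finds a most general grammar for every presentation over $\{a,b\}$. An oracle makes this task possible if and only if it has PA degree.

*Proof:* Given $e$, build the presentation above, obtain a most general $H$, and return $\mathrm{bit}(H)$. By Lemma 4, this is a total function of the required kind.

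Conversely, given two grammars, a program can search in length-lexicographic order for the first string on which they differ, and report which of them generates it. An oracle of PA degree extends this partial comparison to a total one. Go through the reduced version space, always keeping the winner. The language of the survivor has the lexicographically greatest characteristic sequence, so no other member generates a proper superset. ∎

It follows that no incremental algorithm can exhibit a member of the reduced G after every instance, whatever else it stores. It also follows that generality is undecidable between reduced grammars for one presentation. Two terminals are the fewest possible. Over one terminal, Parikh's theorem makes generality decidable.

## 4. Computable boundaries can be as large as the space

Section 3 hid a single bit. We now hide $(2-o(1))T\log_2T$ bits, which by Lemma 1 is nearly all the information in a forest. The hidden object is a layered automaton with about $T$ transitions. Each transition has two independent features, a destination and a decoration, and each feature has $T^{1-o(1)}$ possible values.

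Two such automata will generate the same strings, except for certain strings that name a transition and then give an accepting computation for that name. A program can therefore decide which automaton is most general after it has seen the learner's answer.

### 4.1 A fixed library

For a binary string $u$, let $\overline u$ be $u$ with each bit doubled and 01 appended. No such string is a proper prefix of another. We need a decidable set $V\subseteq\{0,1\}^+$ with three properties:

- Its complement is context-free.
- Each of its members has the form $\overline u\,w$ with $w$ nonempty.
- Some member begins with $\overline{1^e0u}$ if and only if program $e$ accepts $u$.

To obtain $V$, write the accepting computations of a universal Turing machine with alternate configurations reversed. The strings that are not such computations form a context-free language (Hartmanis, 1967; Hopcroft & Ullman, 1979, section 8.6). Replace the initial configuration on input $u$ by $\overline u$, and put the remainder in a binary block code. This is an injective finite-state map on a regular domain, so the complement stays context-free.

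Let $\Gamma=\{0,1,y\}$, and put
$$\sigma(y)=\Gamma^+,\qquad \sigma(z)=\{z\}\cup(\Gamma^+\setminus V).$$
A *box* is a language $[\,C\,]$, where the brackets are two letters reserved for that box. The *library* $\Lambda$ is the union of the boxes for $\sigma(y)$ and $\sigma(z)$. Its eight letters are the *library letters*. Lemma 2 gives grammars for $\sigma(y)$ and $\sigma(z)$, with start symbols $N_y$ and $N_z$. Let $\Lambda^+\subseteq\Lambda$ consist of their bracketed witnesses.

Consider all grammars obtained by reading off a forest for $\Lambda^+$ and adding any rules $A\to c$, where $A$ occurs in the forest and $c$ is a library letter. There are finitely many. For each one whose language is not contained in $\Lambda$, choose an offending string. Call the set of these strings $\Lambda^-$. The sets $\Lambda^+$ and $\Lambda^-$ are finite and are chosen once, so they can be built into a program.

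### 4.2 The presentation

Fix a program $e$ and an integer $n\ge2$. Put
$$s=4^n,\qquad k=2^{n^2},\qquad m=sk .$$
The indices $t,c,a,i$ range from 1 to $n,m,s,k$, respectively.

*Table 2.* Letters with a source and a target.

| Letters | Source | Target |
|---|---|---|
| $o_c$ | $0$ | $1$ |
| $p_{t,c}$ | $0$ | $t$ |
| $x_{t,a}$, and $d_{t,a,i}$ for $t<n$ | $t$ | $t+1$ |
| $q_{t,c}$ | $t$ | $n+1$ |
| $y$ | $n+1$ | $n+2$ |
| $\#$ | $n+2$ | $n+3$ |

A *path* is a nonempty string of these letters in which each target equals the next source. It is *complete* if it begins with an $o$-letter and has final target $n+1$, or if it begins with a $p$-letter and ends with $\#$. A *sort* is the set of all letters with a given name and, where there is one, a given index $t$. The *shape* of a path is its sequence of sorts.

Three families of complete paths are special:

- the *routes* $o_c\,x_{1,a}\cdots x_{n,a}$;
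- the *tags* $p_{t,c}\,q_{t,c}\,y\,\#$;
- the *probes* $p_{t,c}\,d_{t,a,i}\,q_{t+1,c'}\,y\,\#$.

A *triple* is any string $\tau=pdq$ made of a $p$-letter, a $d$-letter and a $q$-letter. Number the letters of each name in binary, using $\lceil\log_2nm\rceil$ bits, and put
$$\mathrm{name}(\tau)=1^n0\,\mathrm{bin}(p)\,\mathrm{bin}(d)\,\mathrm{bin}(q),\qquad \mathrm{code}(\tau)=\overline{1^e0\,\mathrm{name}(\tau)} .$$
All codes have the same length, and each bit depends on at most one of the three letters. Call $\tau$ *live* if program $e$ accepts its name. Equivalently, some member of $V$ begins with its code.

**Definition 3** Take a sequence of *slots*, each of which is a nonempty set of letters or one of the symbols $y,z$. Replace each set slot $C$ by a new letter $\delta$, called a *wildcard*, and put $\sigma(\delta)=C\cup\{\delta\}$. The resulting string $\delta_1\cdots\delta_r$ is a *mask*. Its *instances* are the strings of $\sigma(\delta_1)\cdots\sigma(\delta_r)$.

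We use the following masks.

- **M1.** There is one mask for each shape of a complete path, except the shapes of routes, tags and probes. Its slots are the sorts of that shape, with the symbol $y$ in place of the sort $\{y\}$.
- **M2.** One mask has as slots the set of $p$-letters, the set of $d$-letters, the set of $q$-letters, $z$, and $\{\#\}$. We count $z$ as a wildcard of this mask.
- **M3.** For a position $j$ and a bit $\beta$, the triples whose codes have $\beta$ at position $j$ form a product $C_1C_2C_3$ of letter sets. If this product is nonempty, there is a mask whose slots are $C_1,C_2,C_3$, then $j-1$ copies of $\{0,1\}$, and then $\{1-\beta\}$, $y$, $\{\#\}$.

Put $\sigma(d_{t,a,i})=\{x_{t,a},d_{t,a,i}\}$. There is a *small box* $[\,\sigma(\delta)\,]$ for every $d$-letter $\delta$ and every wildcard $\delta\ne z$.

The language $K$ of this section consists of:

1. the library and the small boxes;
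2. all instances of masks;
3. all paths with the shape of a route;
4. all strings $p_{t,c}\,q_{t,c}\,w\,\#$ with $w\in\Gamma^+$;
5. all strings $\tau w\#$ with $\tau$ a triple and $w\in\Gamma^+$.

**Definition 4** The positive strings of $P(e,n)$ are the members of $\Lambda^+$, the members of the small boxes, the masks, the routes and the tags. A *splice* is obtained from a positive string by replacing one nonempty factor with a nonempty factor of any positive string. The negative strings are the members of $\Lambda^-$ and the splices outside $K$.

Since $V$ is decidable, $P(e,n)$ can be computed from $e$ and $n$ without knowing which triples are live. No negative string lies in $K$, because the only members of $K$ made of library letters are those of $\Lambda$.

Four properties can be read from the definitions.

- **K1.** A member of $K$ that contains a bracket lies in that bracket's box.
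- **K2.** A bracket-free member of $K$ that contains a wildcard of a mask is an instance of that mask.
- **K3.** A member of $K$ that begins with a $p$-letter followed by a $q$-letter has form 4.
- **K4.** The only positive instance of a mask is the mask itself.

### 4.3 The intended grammars

For every $t<n$ and every $a$, choose a permutation $\pi_{t,a}$ of $\{1,\dots,m\}$ and a function $\iota_{t,a}$ from $\{1,\dots,m\}$ to $\{1,\dots,k\}$. The resulting *plan* $\Pi$ is the set of all triples
$$p_{t,c}\;d_{t,a,\iota_{t,a}(c)}\;q_{t+1,\pi_{t,a}(c)} .$$
This set determines the choices, so the number of plans is
$$M=(m!\,k^m)^{s(n-1)} .$$

The grammar $H_\Pi$ contains the grammars of $N_y$ and $N_z$. For each small box $[\,\sigma(\delta)\,]$, it has rules rewriting a nonterminal $N_\delta$ to each letter of $\sigma(\delta)$. It has the rule $S\to[\,N_\delta\,]$ for each box, and the rule $S\to N_{\delta_1}\cdots N_{\delta_r}$ for each mask $\delta_1\cdots\delta_r$. Its remaining rules are
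$$S\to o_cQ_{1,c},\qquad S\to p_{t,c}Q_{t,c}N_y\#,\qquad Q_{t,c}\to q_{t,c},\qquad Q_{n,c}\to x_{n,a},$$
$$Q_{t,c}\to N_d\,Q_{t+1,c'}\quad\text{for each } p_{t,c}\,d\,q_{t+1,c'}\in\Pi .$$

**Lemma 5** Each $H_\Pi$ is reduced for $P(e,n)$. If $\Pi$ contains every live triple, then $L(H_\Pi)=K$.

*Proof:* Derivations through the $Q$'s give complete paths in which $y$, if present, is replaced by a member of $\Gamma^+$. Those of tag shape have form 4. Those of route or probe shape have form 3 or 5. All others are instances of M1. Hence $L(H_\Pi)\subseteq K$.

Each positive box string can be derived only through its own box rule. So the box rules and the rules below them are indispensable. Each mask needs its own rule.

By K4, routes and tags must be derived through the $Q$'s. The tag for $(t,c)$ needs the rule containing $p_{t,c}$ and the rule $Q_{t,c}\to q_{t,c}$. Each route has exactly one derivation. Since the $\pi_{t,a}$ are permutations, the routes with a given index $a$ pass through every $Q_{t,c}$. The routes therefore use all the remaining rules, and $H_\Pi$ is reduced.

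The grammar generates all strings of forms 1 to 4. Consider a string $\tau w\#$ of form 5. If $w\notin V$, it is an instance of M2. If $w\in V$ does not begin with $\mathrm{code}(\tau)$, then by prefix-freeness $w$ differs from that code at some position before the last letter of $w$. The string is then an instance of M3. In the remaining case $\tau$ is live. If $\tau\in\Pi$, the string is derived through the $Q$'s. ∎

### 4.4 The unintended grammars

A derivational grammar may bracket and label the positive strings quite differently from any $H_\Pi$. The next two theorems show that this freedom gains little.

**Theorem 2** The language $K$ is a ceiling for $P(e,n)$.

**Definition 5** A derivational grammar *claims* a triple $\tau$ if $\tau y\#$ has a derivation beginning with the root rule of a route or a tag.

The claims of a grammar can be computed by parsing.

**Theorem 3** A derivational grammar for $P(e,n)$ claims at most $T$ triples. If it generates $K$, then it claims every live triple.

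The proofs are in Appendices 1 and 2. Appendix 3 verifies the following estimates.

**Lemma 6** For fixed $e$ and $n\to\infty$, we have $T\to\infty$ and $M=T^{(2-o(1))T}$. The total length of $P(e,n)$ is $O(T^2\log^3T)$.

### 4.5 The lower bound

By Lemma 1, a uniformly random reduced grammar is most general with probability at least $T^{-(2+o(1))T}$. No algorithm improves the constant in this exponent.

**Theorem 4** Let $\mathcal A$ be a randomized algorithm that halts with probability one on every presentation. There is a sequence of presentations over growing alphabets, with $T\to\infty$, such that:

1. the total length of the positive and negative strings is $O(T^2\log^3T)$;
2. one reduced grammar generalizes every derivational grammar;
3. $\mathcal A$ outputs a most general grammar with probability at most $T^{-(2-o(1))T}$.

*Proof:* Given $e$ and $n$, simulate $\mathcal A$ on $P(e,n)$ until finitely many halting runs, of total probability at least $1-1/M$, have been found. Give each plan a weight: the total probability of those runs whose output is derivational and claims every triple of the plan.

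By Theorem 3, the claims of one grammar include at most $2^T$ plans as subsets. The weights therefore sum to at most $2^T$. Let $\Pi(e,n)$ be the first plan of weight at most $2^T/M$. It is computable from $e$ and $n$.

By Kleene's recursion theorem, there is a program $e$ that, for every $n\ge2$, accepts the name of a triple exactly when that triple belongs to $\Pi(e,n)$. Consider the presentations $P(e,n)$ for this $e$. Their live triples are precisely those of $\Pi(e,n)$. Lemma 5 and Theorem 2 give assertion 2, and show that every most general grammar generates $K$.

By Theorem 3, such a grammar claims all of $\Pi(e,n)$. Counting every unexamined run as a success, $\mathcal A$ succeeds with probability at most $(2^T+1)/M$. Lemma 6 gives assertions 1 and 3. ∎

Applying Theorem 4 to an algorithm that picks a uniformly random entry of a list gives the bound on boundaries.

**Theorem 5** Suppose that an algorithm outputs, for every presentation, a finite list containing a most general grammar. Then its lists have at least $T^{(2-o(1))T}$ entries on some sequence of presentations over growing alphabets, with $T\to\infty$, that satisfy assertions 1 and 2 of Theorem 4. Lists with $T^{(2+o(1))T}$ entries always suffice.

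VanLehn and Ball's derivational G is such a list. More generally, take any preorder on either version space that implies generality and is decidable given the presentation. Choosing one grammar from each of its maximal classes produces such a list. So every such preorder sometimes has $T^{(2-o(1))T}$ maximal classes where generality has one.

## 5. Conclusions

The worst-case growth of the derivational G cannot be blamed on the choice of FastCovers. It occurs for every computable boundary that is guaranteed to retain a most general grammar. The results relate to three lines of earlier work.

- **Orders on grammars.** After VanLehn and Ball, Giordano (1994) ordered context-free grammars by structural containment. Dupont, Miclet and Vidal (1994) studied the border set of most general solutions in a lattice of finite automata. We know of no earlier lower bound that applies to all decidable substitutes for generality.

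- **Large boundaries.** Haussler (1988) showed that G can be exponentially large for conjunctive concepts. Ten Cate, Dalmau, Funk and Lutz (2023) obtained a doubly exponential bound for conjunctive queries. In those examples the true boundary is large but computable. In Theorem 5 it is a single language, and the size comes from the impossibility of locating a grammar for it.

- **Uncomputability and short lists.** The use of invalid computations goes back to Hartmanis (1967). Arenas, Barceló, Cofré and Kozachinskiy (2025) encode computations in pairs of grammars to rule out computable sample bounds for language generation. There the hard grammars are the input, whereas here they must be forced by strings. Uncomputability does not by itself rule out short lists: Bauwens, Makhlin, Vereshchagin and Zimand (2013) compute lists of quadratic size that contain a nearly shortest program for a given string.

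The bounds here are worst-case bounds, and they leave two questions open. Theorem 1 uses two terminals, but Theorems 4 and 5 use growing alphabets, and we have not determined the exponent for a fixed alphabet. Also, a most general grammar must belong to a version space, as it does for VanLehn and Ball. We have not decided whether one can compute a context-free grammar *outside* the space that generates a most general language.

## Appendix 1. Proof of Theorem 2

Fix a derivational grammar $H$ and its forest. A *node* is a nonterminal node of this forest. If it covers the factor $f$ of the positive string $ufv$, then $f$ is its *yield* and $(u,v)$ its *context*. Since $H$ is simple, different nodes of a tree have different contexts, and only the root has the empty context.

Suppose that two nodes, in $ufv$ and $u'f'v'$, have the same label. Then $uf'v$ and $u'fv'$ are splices generated by $H$, so both lie in $K$. We call this inference an *exchange*. It rests on the substitution property familiar from distributional learning (Clark & Eyraud, 2007).

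The symbol $S$ labels only roots. Otherwise an exchange with the root of a box string would violate K1. So every derivation begins with a root rule, and we treat the three kinds of root in turn.

**Lemma 7** A derivation that begins with the root rule of a box string produces a box string. If $A$ labels a non-root node with context $(u,v)$ in the tree of a box string, then $uL(A)v$ lies in that box.

*Proof:* The context contains a bracket. By exchange and K1, $uf'v$ lies in the box for every yield $f'$ of a node labelled $A$.

Suppose that the box is small. If the node covers only the middle letter, every rule for $A$ rewrites it to a permitted middle letter. Otherwise its yield contains a bracket, and every node labelled $A$ covers the same positions in a string of the same box. Both assertions follow by induction on the number of positions covered.

Now consider the library. Each such $f'$ consists of library letters. No positive string outside $\Lambda^+$ has two adjacent library letters. So every rule for $A$ either comes from a tree for $\Lambda^+$ or rewrites $A$ to one library letter.

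Collect these rules for all such $A$, together with the root rules for $\Lambda^+$. They form one of the grammars considered in the definition of $\Lambda^-$. This grammar is part of $H$, so it generates no member of $\Lambda^-$. Its language is therefore contained in $\Lambda$. It contains every rule of $H$ for each nonterminal on its right sides, and both assertions follow. ∎

A *tail node* is a node with yield $y$ in a mask or a tag. Its label is a *tail label*.

**Lemma 8** If $A$ is a tail label, then $L(A)\subseteq\Gamma^+$.

*Proof:* By exchange and K2 or K3, every node labelled $A$ has its yield in $\Gamma^+$. If all these yields have length one, we are done. Otherwise $A$ labels a node strictly between the brackets of a library string. Lemma 7 then gives $L(A)\subseteq\Gamma^+\cup\{z\}$. To derive $z$, the label would need the rule $A\to z$, and hence a node with yield $z$. It has none. ∎

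**Lemma 9** Suppose that a node of a mask is neither a root nor a tail node, and that it shares its label with another node. Then its yield is a wildcard $\delta$, and the context of the other node is the pair of brackets of the box for $\sigma(\delta)$. Consequently, a derivation that begins with the root rule of a mask produces an instance of that mask.

*Proof:* Let the mask be $\mu=ufv$, and let the other node lie in $u'f'v'$. Both $f$ and $uv$ contain a wildcard of $\mu$.

If $u'f'v'$ is a box string, then $u'fv'$ lies in the same box and contains a wildcard $\delta$. The only such string is $[\,\delta\,]$, which is the asserted case.

Otherwise $u'f'v'$ is a mask, a route or a tag. By K2, both $uf'v$ and $u'fv'$ are instances of $\mu$. Neither contains a bit, and together they contain at most two occurrences of letters from $\{y,z\}$. If $\mu$ has a slot $y$ or $z$, each of the two strings needs such a letter, so each has exactly one. Whether or not there is such a slot, both strings have length $|\mu|$.

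A wildcard in $f$ must occupy its own position, so $|u'|=|u|$. It follows that $|v'|=|v|$ and $|f'|=|f|$. Comparing positions shows that $u'f'v'$ is an instance of $\mu$. By K4 it equals $\mu$, and the two nodes coincide, a contradiction.

Thus each non-root node of a mask with a yield longer than one has a label with only one rule. A derivation from the root rule must follow the mask's tree down to single letters. There a wildcard $\delta$ stays unchanged or, by Lemma 7, becomes a member of $\sigma(\delta)$. By Lemma 8, $y$ becomes a member of $\Gamma^+$. ∎

It remains to treat routes and tags. A *main node* is a node in one of their trees that is neither a root nor a tail node. Its label is a *main label*. The *type* of a path consists of its first source, its last target, and whether it begins with a $p$-letter.

**Lemma 10** All nodes with a given main label $A$ have yields that are paths of one type. Every rule for $A$ comes from a main node or has a single letter on its right side. Moreover, $A$ derives at most one $p$-letter, at most one $d$-letter and at most one $q$-letter.

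*Proof:* First compare two main nodes labelled $A$. The exchanged strings contain only letters named $o,p,q,x,y,\#$. A member of $K$ over these letters is a complete path, except that its $y$ may be repeated. Together the two strings contain as many $y$'s as $\#$'s, because each original string does. So neither has a repetition, and both are complete paths.

In a complete path, a nonempty context $(u,v)$ determines the type of the enclosed factor. Adjacent letters determine the source and target where they exist. If $u$ is empty, the source is 0, and the factor begins with a $p$-letter exactly when $v$ ends with $\#$. If $v$ is empty, the first letter of $u$ determines the target. Hence the two yields have the same type.

Suppose that $A$ labels only main nodes. Then it derives no $d$-letter. A rule rewriting $A$ to a $p$-letter or a $q$-letter comes from a tag, and exchange with K3 excludes a second letter of that name. The lemma follows in this case.

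By Lemmas 8 and 9, $A$ labels no tail node and no node of a mask. In the remaining case it therefore labels a node of a box string. The yield of a main node is bracket-free and contains a letter outside the library. By Lemma 7, the box is a small box $[\,C\,]$, this yield is a letter of $C$, and $L(A)\subseteq C$.

No wildcard lies in $L(A)$. If one did, exchanging it into the route or tag would give an instance of its mask, by K2. Restoring the original letter, which belongs to $C$, would give another instance, contrary to K4.

If the main yield is a $p$-letter or a $q$-letter, exchange and K3 now show that $L(A)$ contains only that letter. Otherwise $L(A)$ lies within one sort of $o$-letters or $x$-letters, within $\{\#\}$, or within some $\{x_{t,a},d_{t,a,i}\}$. In each case all three assertions hold. ∎

Consider a derivation that begins with the root rule of a route or a tag. Form its *core* by stopping at every tail label and rewriting that label to $y$. The core belongs to $L(H)$. By Lemma 10 and induction, each main label in the shortened derivation produces a path of its own type. The core thus has the type of a route or a tag, so it is a complete path. By Lemma 8, the original string is the core with its $y$, if any, replaced by a member of $\Gamma^+$.

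If the core has the shape of a tag, it is a splice and so lies in $K$. By K3, the original string then has form 4. If the core has the shape of a route or a probe, the original string has form 3 or 5. For any other shape, it is an instance of M1. Together with Lemmas 7 and 9, this proves $L(H)\subseteq K$. ∎

## Appendix 2. Proof of Theorem 3

Suppose that $H$ claims $p_{t,c}\,d\,q$, and take a derivation that shows this. Consider the lowest branching point above its first letter. By Lemma 10, the rule used there comes from the tree of a route or a tag.

The first symbol on the right side of this rule is $p_{t,c}$ or a main label that derives $p_{t,c}$. In the tree from which the rule comes, that symbol covers a factor of the same type. The only factors of routes and tags with this type are single $p$-letters. By Lemma 10, the letter is $p_{t,c}$. Hence the rule comes from the tag $p_{t,c}q_{t,c}y\#$.

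In that tag, the second symbol of the rule covers $q_{t,c}$, $q_{t,c}y$ or $q_{t,c}y\#$. A label covering one of the last two factors occurs nowhere else in the forest. Its type forces any other occurrence to cover the same positions of a tag, and K3 forces the same tag. Such a label has only one rule. The derivation must therefore follow the tag's tree until it reaches a symbol $Z$ that covers just $q_{t,c}$ in the tag.

In the derivation, $Z$ produces a path that begins at the second letter and has target $n+1$. This path is $dq$. So $Z$ is a main label, and $H$ has a rule
$$Z\to YY',$$
where $Y$ is $d$ or a main label deriving $d$, and $Y'$ is $q$ or a main label deriving $q$.

This rule determines the triple. By Lemma 10, $Y$ determines $d$ and $Y'$ determines $q$. The only $q$-letter derived by $Z$ is $q_{t,c}$, which determines $p_{t,c}$. Distinct claims thus require distinct rules with two symbols on the right. The forest has fewer than $T$ branching nodes, so $H$ claims at most $T$ triples.

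For the second assertion, let $\tau$ be live and let $w\in V$ begin with its code. If $L(H)=K$, then $H$ generates $\tau w\#$. This is not a box string, and it is not an instance of any mask:

- not of M1, because a complete path that begins with a triple has the shape of a probe;
- not of M2, because $w\in V$;
- not of M3, because $w$ agrees with every bit of $\mathrm{code}(\tau)$.

By Lemmas 7 and 9, its derivation begins with the root rule of a route or a tag. Its core is $\tau y\#$, so $H$ claims $\tau$. ∎

## Appendix 3. Proof of Lemma 6

Fix $e$, so that codes have length $O(n^2)$. The routes have total length $(n+1)sm$. The other positive strings contribute as follows.

- The library contributes $O(1)$.
- The tags and the boxes of $d$-letters contribute $O(nm)$.
- There are at most $(n+1)^22^n$ masks M1. Each has at most $n+3$ slots, and each sort has at most $m$ letters. With their boxes, they contribute $O(n^32^nm)$.
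- There are $O(n^2)$ masks M2 and M3. Each has three set slots of at most $nm$ letters, and $O(n^2)$ further set slots of at most two letters. With their boxes, they contribute $O(n^3m)$.

Since $s=4^n$, we obtain $T=(1+o(1))nsm$. Each of $\log_2T$, $\log_2m$ and $\log_2k$ is $(1+o(1))n^2$. Therefore
$$\log_2M=s(n-1)\,(\log_2m!+m\log_2k)=(2-o(1))\,T\log_2T .$$

Every positive string has length $O(n^2)=O(\log T)$, so the positive strings contain $O(T\log T)$ occurrences of factors. There are thus $O(T^2\log^2T)$ splices, each of length $O(\log T)$. The set $\Lambda^-$ is fixed, so the whole presentation has length $O(T^2\log^3T)$. ∎
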